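\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{>0}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\INIT}{\mathrm{INIT}}
\newcommand{\MSG}{\mathrm{MSG}}
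\newcommand{\UPD}{\mathrm{UPD}}
\newcommand{\MLP}{\mathrm{MLP}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Expressive Power and Optimal Depth of\\ Scale Equivariant Graph Metanetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scale Equivariant Graph Metanetworks (ScaleGMNs) process the weights of a neural network while respecting its permutation and scaling symmetries. Their main guarantee, due to Kalogeropoulos, Bouritsas and Panagakis, is conditional: if the message and update functions are expressive enough, then $L$ and $2L$ rounds simulate the forward and the backward pass of an $L$-layer network. \textit{What else can they compute, and in how many rounds?} We characterise the continuous maps that ScaleGMNs with MLP components approximate \textit{at each depth}. The characterisation holds on all compact sets for sign symmetries, and under explicit conditions on zero patterns for positive scalings. We also remove the expressivity assumption from the simulation theorem and prove that backpropagation to layer $\ell$ takes exactly $2L-\ell-2$ rounds in the worst case. On irreducible networks with non-zero weights, depths $L$ and $2L$ suffice for \textit{all} continuous invariant functionals and equivariant operators, respectively. On generic networks with $L\ge4$, the optimal depths for these two tasks are $1$ and $L$.
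\end{abstract}

\section{Introduction}\label{sec:intro}

A metanetwork takes the parameters of another neural network (NN) as input, in order to predict its properties or to edit it. Hidden neurons can be permuted without changing the function of the input NN. For common activations they can also be rescaled, by positive numbers for \texttt{ReLU} and by signs for \texttt{tanh} and \texttt{sine}. Kalogeropoulos, Bouritsas and Panagakis \cite{kbp} introduced ScaleGMN, a message-passing architecture that respects both symmetries.

Their main theorem \cite[Theorem 5.2]{kbp} states that a bidirectional ScaleGMN can recover the activations of layer $\ell$ after $\ell$ rounds, and the gradients of that layer after $2L-\ell$ rounds. It assumes that the building blocks can express the scale equivariant functions needed in the proof. That proof works with reciprocals of weights, gradients and activation derivatives, so it does not cover a network with an inactive \texttt{ReLU} neuron. No lower bound is given, and a characterisation of the expressive power is left open. This leads to our question: \textit{which maps can a ScaleGMN of a given depth approximate?}

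Our contributions are the following (see also Table~\ref{tab:summary}).
\begin{itemize}
\item We define a colour refinement in which each neuron also acquires a local scale. We prove that $T$ rounds of it describe exactly the continuous maps approximable at depth $T$ (Theorem~\ref{thm:char}).
\item We prove the simulation theorem with no expressivity assumption, allowing zero weights and zero gradients, in $2L-\ell-2$ rounds. No message-passing metanetwork on the same graph can use fewer, whether or not it is scale equivariant (Theorem~\ref{thm:sim}).
\item We replace the two passes by arbitrary continuous symmetric targets. This needs no more depth than \cite{kbp} on irreducible networks, and half as much on generic ones (Theorem~\ref{thm:univ}).
\item On networks with non-zero weights, we show that enforcing positive scale equivariance loses no symmetric target of unconstrained message passing, whereas enforcing sign equivariance does (Proposition~\ref{prop:gmn}).
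\end{itemize}

\begin{table}[t]
\centering\small
\caption{Rounds needed for an $L$-layer input network, with $\ell<L$. The last four entries are optimal, the one with the maximum whenever $L\ge5$. Section~\ref{sec:power} gives the precise statements.}
\label{tab:summary}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Result & Input networks & Target & Rounds\\
\midrule
\cite{kbp} (conditional) & non-zero weights, gradients & gradients at layer $\ell$ & $2L-\ell$\\
\midrule
Theorem~\ref{thm:sim} & all & gradients at layer $\ell$ & $2L-\ell-2$\\
Theorem~\ref{thm:univ}(a) & irreducible, connected & any equivariant map at layer $\ell$ & $2L-\ell$\\
Theorem~\ref{thm:univ}(b) & generic & any equivariant map at layer $\ell$ & $\max(\ell,L-\ell,3)$\\
Theorem~\ref{thm:univ}(b) & generic & any invariant functional & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

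\noindent\textbf{Expressivity of metanetworks.}
Simulation of the forward pass was established for permutation equivariant metanetworks in \cite{navon,limgmn,kofinas}, and \cite{kbp} added the backward pass and scale equivariance. The strongest general results we know are those of Dayan, Eitan and Maron \cite{dayan}. They prove that permutation equivariant metanetworks are universal for continuous functionals of the represented function, and for permutation symmetric targets on weights in general position, such as weights with distinct biases. Their approximation classes have unrestricted depth, and they explicitly leave out scale equivariant architectures. Recent work adapts graph metanetworks to varying widths \cite{ma} and adds hierarchical pooling \cite{hgmn}.

\medskip\noindent\textbf{Colour refinement.}
Ordinary message passing has the separating power of colour refinement \cite{xu,morris}, and Stone--Weierstrass arguments turn separation into approximation \cite{azizian,geerts}. We follow this outline, with a different refinement. Our median argument is an approximate form of the Baker--Pixley argument \cite{baker}. That unique identifiers make deep enough message passing universal is due to Loukas \cite{loukas}; here they must be built from weights known only up to scale. We identify neurons layer by layer, as in the canonicalisation of \cite{sverdlov}, and adapt irreducibility from Sussmann \cite{sussmann}.

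\medskip\noindent\textbf{Scale equivariance.}
The scaling groups of activation functions are described in \cite{godfrey}. Universality of sign invariant and sign equivariant blocks is due to Lim et al.\ \cite{signnet,signeq}, so the sign case of our block approximation (Lemma~\ref{lem:compile}) is essentially known. Expressing features in a local frame is a familiar device in geometric learning \cite{du}.

\section{Notation and Preliminaries}\label{sec:prelims}

\noindent\textbf{Notation.}
The scaling group $D$ is $\Rp$ or $\{\pm1\}$. A map $g$ between vector spaces is \textit{equivariant} if $g(q\bx)=qg(\bx)$ for all $q\in D$. This forces $g(0)=0$, so the identity also holds for $q=0$. We write $\ms{\cdot}$ for multisets and $\one_c$ for the basis vector with index $c$. MLPs use a fixed continuous non-polynomial activation, so they approximate any continuous map uniformly on a compact set \cite{leshno}.

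\medskip\noindent\textbf{Feedforward Neural Networks.}
Fix $L\ge3$ and layers of neurons $\cV_0,\dots,\cV_L$. Inputs and outputs are called \textit{terminals}; the other neurons are \textit{hidden}. The weight from $j\in\cV_{\ell-1}$ to $i\in\cV_\ell$ is $W_{ij}$, an entry of $\bW_\ell$. The bias of $i$ is $b_i$, with $b_i=0$ at inputs. The hidden activation $\sigma$ is continuous, non-linear, equivariant, and $C^1$ outside a finite set of \textit{kinks}, where we put $\sigma'=0$. Thus $\sigma'(qz)=\sigma'(z)$ for $q\in D$. The output activation is any continuous function.

As in the simulation theorem of \cite{kbp}, each terminal may receive a number $\xi_i$ at initialisation, its \textit{probe}. At an input this is the input value. At an output it is the loss gradient with respect to the pre-activation. Starting from $z_i=x_i=\xi_i$ at inputs and $\delta_i=\xi_i$ at outputs, the two passes are
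\begin{equation}\label{eq:passes}
z_i=b_i+\sum_jW_{ij}x_j,\qquad x_i=\sigma(z_i),\qquad \eta_i=\sum_jW_{ji}\delta_j,\qquad \delta_i=\sigma'(z_i)\eta_i,
\end{equation}
where outputs use their own activation and $\delta_i=\eta_i$ at inputs. A \textit{network} is a point $\theta=(W,b,\xi)$. Tasks without probes correspond to $\xi=0$.

\medskip\noindent\textbf{Symmetries and targets.}
A symmetry $\psi=(\pi,q)$ consists of a layer-preserving permutation $\pi$ and multipliers $q_i\in D$, both trivial on terminals. It fixes $\xi$ and acts by
\[
W'_{\pi i,\pi j}=q_iW_{ij}/q_j,\qquad b'_{\pi i}=q_ib_i.
\]
We consider three kinds of targets on a set $\cK$ of networks. Each identity is required whenever $\theta,\psi\theta\in\cK$.
\begin{itemize}
\item An \textit{invariant functional} $F:\cK\to\R^m$ satisfies $F(\psi\theta)=F(\theta)$.
\item An \textit{equivariant vertex map} $F:\cK\times\cV_\ell\to\R^m$ satisfies $F(\psi\theta,\pi i)=q_iF(\theta,i)$.
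\item An \textit{equivariant operator} returns weights and biases and satisfies $F(\psi\theta)=\psi F(\theta)$.
\end{itemize}

\noindent\textbf{Scale Equivariant Graph Metanetworks.}
We recall the architecture of \cite{kbp}. The \textit{type} $\tau(i)$ of a neuron is its layer if it is hidden, and its identity if it is a terminal. The neighbourhood $\cN(i)$ is the preceding layer in the \textit{forward} variant, and both adjacent layers in the \textit{bidirectional} variant, which is our default. If $j$ precedes $i$, the edge input is $a_{ij}=W_{ij}$. If $j$ follows $i$, it is $a_{ij}=W_{ji}$ for signs and $a_{ij}=1/W_{ji}$ for positive scalings, where we extend the definition by $1/0:=0$. The states are
\begin{equation}\label{eq:mp}
\begin{aligned}
\bh^0_i&=\INIT_V(b_i,\xi_i),\qquad \be^0_{ij}=\INIT_E(a_{ij}),\\
\bmm^t_i&=\sum_{j\in\cN(i)}\MSG^t\big(\bh^{t-1}_i,\ \bG^t_V\bh^{t-1}_j\odot\bG^t_E\be^{t-1}_{ij}\big),\\
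\bh^t_i&=\UPD^t_V(\bh^{t-1}_i,\bmm^t_i),\qquad
\be^t_{ij}=\UPD^t_E\big(\be^{t-1}_{ij},\tilde\bh^{t-1}_i,\tilde\bh^{t-1}_j\big),
\end{aligned}
\end{equation}
for $t=1,\dots,T$, with $\xi_i$ omitted at hidden neurons. The $\bG$'s are matrices. The tilde denotes an invariant: $\tilde\bx=\bx/\|\bx\|$ with $\tilde0=0$ for positive scalings, and $\tilde\bx=\MLP(\bx)+\MLP(-\bx)$ for signs.

At terminals, $\INIT_V$, $\MSG$ and $\UPD_V$ are MLPs. At hidden neurons they are $\mathsf{ScaleEq}$ blocks applied to the concatenated arguments, that is, compositions of layers
\[
\bx\mapsto\bG\bx\odot\rho(\tilde\bx),\qquad\rho\text{ an MLP}.
\]
The edge maps are $\mathsf{ScaleEq}$ blocks in their first argument, and their other arguments are passed to $\rho$. Positional encodings give each $\rho$, and each terminal MLP, the types of the neurons involved. Separate forward and backward sums correspond to using disjoint coordinates of $\bmm_i^t$.

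Vertex maps are read from $\bh_i^T$, and operators from $\bh_i^T$ and the forward edge states $\be_{ij}^T$. Functionals use the readout
\[
\MLP\Big(\sum_{i\text{ hidden}}\MLP(\tilde\bh_i^T),\ (\bh_i^T)_{i\text{ terminal}}\Big).
\]
We call $T$ the \textit{depth}. A target is \textit{approximable at depth $T$} on $\cK$ if it is a uniform limit there of ScaleGMNs of depth $T$.

A compact set $\cK$ is \textit{admissible} if the edge inputs $a_{ij}$ are continuous on it. This is automatic for signs and for the forward variant. In the remaining case it says that the non-zero values of the weights stay away from zero. It holds, for instance, if no weight vanishes on $\cK$.

\medskip\noindent\textbf{Schemes and GMNs.}
A \textit{scheme} is the recursion \eqref{eq:mp} with arbitrary functions in place of MLPs, arbitrary equivariant functions in place of $\mathsf{ScaleEq}$ blocks, and arbitrary invariant functions as tildes. The functions may depend on types. Every ScaleGMN is a scheme. A \textit{Graph Metanetwork} (GMN) drops the scaling constraints altogether: on the same graph, its messages and edge updates are arbitrary functions of $(\bh_i,\bh_j,\be_{ij})$ and the types, and its initialisation, vertex updates and readout need not respect scalings.

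\section{Colour refinement under scaling symmetries}\label{sec:refine}

\noindent\textbf{Main idea.}
The state of a hidden neuron rescales with that neuron. We therefore split what it knows into a \textit{frame} $r_i\in D\cup\{0\}$, which carries the scale, and an invariant \textit{colour} $c_i$. A neuron is \textit{awake} if $r_i\ne0$ and \textit{silent} otherwise. An awake neuron can measure each incoming signal against its own frame. A silent neuron has no such reference, so its messages must be equivariant in the incoming signal alone. It then sees only certain sums of signals, and for signs these sums can cancel.

For a real number or a finitely supported real vector $\bS$, put
\[
\nu(\bS)=\begin{cases}\|\bS\|_1,&D=\Rp,\\ \text{the sign of the first non-zero entry of }\bS,&D=\{\pm1\},\end{cases}
\qquad \hat\bS=\bS/\nu(\bS),
\]
with $\nu(0)=0$ and $\hat0=0$. Here ``first'' refers to a fixed total order on the indices. The map $\nu$ is equivariant, $\hat\bS$ is invariant, and $\bS=\nu(\bS)\hat\bS$.

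\begin{definition}[Scale refinement]\label{def:refine}
At round $0$, a hidden neuron has $r_i^0=\nu(b_i)$ and $c_i^0=(\tau(i),\hat b_i)$. A terminal has $r_i^0=1$ and $c_i^0=(\tau(i),b_i,\xi_i)$. At round $t\ge1$, write $r,c$ for the values of round $t-1$ and let $J_i=\{j\in\cN(i):a_{ij}r_j\ne0\}$. If $r_i\neq0$, set
\begin{equation}\label{eq:awake}
r_i^t=r_i,\qquad c_i^t=\big(c_i,\ \ms{(c_j,\,a_{ij}r_j/r_i):j\in J_i}\big).
\end{equation}
If $r_i=0$, set
\begin{equation}\label{eq:silent}
\bS_i=\sum_{j\in J_i}\nu(a_{ij})\,r_j\,\one_{(c_j,\hat a_{ij})},\qquad r_i^t=\nu(\bS_i),\qquad c_i^t=(c_i,\hat\bS_i).
\end{equation}
\end{definition}

A colour determines the type of its neuron, its earlier colours, and the rounds at which it was awake. A non-zero frame never changes. The colour of a silent neuron depends only on its layer and on the round.

\begin{definition}
A vertex map is \textit{$T$-determined} on $\cK$ if $F(\theta,i)=r_i^T\,\Phi(c_i^T)$ throughout its domain, for some function $\Phi$. A functional is \textit{$T$-determined} if $F(\theta)$ is a function of the multiset of all colours $c_i^T$.
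\end{definition}

No regularity is required of $\Phi$. A $T$-determined target is also $(T+1)$-determined.

\section{Expressive power of Scale Equivariant Graph Metanetworks}\label{sec:power}

All proofs are given in Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{Characterisation.}
The refinement matches the architecture round for round, in both variants.

\begin{theorem}\label{thm:char}
Let $\cK$ be admissible and $T\ge0$.
\begin{enumerate}
\item[(a)] A continuous vertex map on $\cK$ is approximable at depth $T$ if and only if it is $T$-determined.
\item[(b)] The same holds for continuous functionals. For $D=\Rp$ we assume here that the set of neurons silent at round $T$ is locally constant on $\cK$.
\end{enumerate}
\end{theorem}

The assumption in (b) keeps the readout away from the discontinuity of $\bx/\|\bx\|$. It holds in particular when no neuron is silent.

\medskip\noindent\textbf{The forward and the backward pass.}
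Gradients rescale by $1/q_i$, while states rescale by $q_i$. For signs these agree, and a state can hold $\eta_i,\delta_i$ directly. For positive scalings, \cite{kbp} stores reciprocals of gradients. We instead store $(s_i,s_i^2\eta_i,s_i^2\delta_i)$, where $s_i\ge0$ is equivariant and vanishes only if both gradients do. The gradients are recovered by dividing by $s_i^2$, with $0/0:=0$.

\begin{theorem}\label{thm:sim}
For every $L\ge3$ and every activation as in Section~\ref{sec:prelims}, the following hold.
\begin{enumerate}
\item[(a)] There is a scheme with five-dimensional vertex states such that, on every network, each $i\in\cV_\ell$ holds $z_i,x_i$ from round $\ell$ on. If $\ell<L$, it holds $\eta_i,\delta_i$ from round $2L-\ell-2$ on.
\item[(b)] Let $\cK$ be admissible, with no hidden pre-activation at a kink. ScaleGMNs with the same state dimension recover these quantities in the same rounds, uniformly on $\cK$ and to any accuracy.
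\item[(c)] There are two networks of width at most $4$, with equal probes and with non-zero weights and biases, that have the following property. For each $\ell<L$, some $i\in\cV_\ell$ has different gradients $\delta_i$ in the two networks, although every GMN gives it the same state in both at all rounds $t<2L-\ell-2$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Universality.}
We use three classes of networks.
\begin{itemize}
\item A network is \textit{irreducible} if, in each hidden layer, the vectors $(W_{i,:},b_i)$ are non-zero and no two differ by a factor in $D$.
\item It is \textit{connected} if every non-output neuron has a directed path of non-zero weights to every output.
\item It is \textit{generic} if all weights and hidden biases are non-zero and, within each weight matrix, the numbers $W_{ij}r_j^0/r_i^0$ are pairwise distinct.
\end{itemize}
Irreducible networks may be sparse, quantised or bias-free. Generic networks form an open set of full Lebesgue measure.

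\begin{theorem}\label{thm:univ}
Let $\cK$ be compact. All targets below are assumed continuous.
\begin{enumerate}
\item[(a)] Suppose the networks in $\cK$ are irreducible. Every invariant functional is approximable at depth $L$ by the forward variant. If $\cK$ is admissible and its networks are connected, every equivariant vertex map on a layer $\ell<L$ is approximable at depth $2L-\ell$. If no weight vanishes on $\cK$, every equivariant operator is approximable at depth $2L$.
\item[(b)] Suppose the networks in $\cK$ are generic. Every invariant functional is approximable at depth $1$, every equivariant vertex map on layer $\ell$ at depth $\max(\ell,L-\ell,3)$, and every equivariant operator at depth $\max(L,4)$.
\item[(c)] The depth $2L-\ell$ in (a) cannot be lowered in general. The three depths in (b) cannot be lowered below $1$, $\max(\ell,L-\ell)$ and $L$, respectively.
\end{enumerate}
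\end{theorem}

The worst case of Theorem~\ref{thm:sim}(c) is therefore confined to a null set.

\begin{corollary}\label{cor:ae}
Let the weights and biases be random with a joint density, let $F$ be a Borel equivariant vertex map, and let $\varepsilon>0$. Some ScaleGMN of depth $L$ is within $\varepsilon$ of $F$ with probability at least $1-\varepsilon$.
\end{corollary}

For example, let $\mathcal L$ be a loss that depends only on the function represented by the network. The corollary applies to $(r_i^0)^{k+1}\,\partial^k\mathcal L/\partial b_i^k$ whenever this derivative exists almost everywhere. So $L$ rounds give such derivatives of every order, without being supplied the output gradient.

\medskip\noindent\textbf{The cost of scale equivariance.}
Backpropagation is one symmetric computation that a GMN can perform. The next result treats all of them, including those whose intermediate steps break the scaling symmetry.

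\begin{proposition}\label{prop:gmn}
Let $F$ be an invariant functional or an equivariant vertex map on the set of all networks with non-zero weights. Suppose that $F$ is a pointwise limit of GMNs of depth $T$, and is continuous on a compact subset $\cK$.
\begin{enumerate}
\item[(a)] If no hidden bias vanishes on $\cK$, then $F$ is approximable on $\cK$ at depth $T$.
\item[(b)] If $D=\Rp$, then $F$ is approximable on $\cK$ at depth $T+\lfloor L/2\rfloor$, whatever the biases.
\item[(c)] If $D=\{\pm1\}$, there is an example with $T=1$ that is not approximable at any depth.
\end{enumerate}
\end{proposition}

\noindent\textbf{Limitations.}
We do not bound the sizes of the MLPs, and we bound the state dimension only in Theorem~\ref{thm:sim}. For positive scalings, we do not characterise approximation on compact sets that violate the conditions of Theorem~\ref{thm:char}. Our constructions use two-layer $\mathsf{ScaleEq}$ blocks and messages that see the central vertex. Both belong to the architecture defined in \cite{kbp}, although its experiments use a reduced version. The necessity part of Theorem~\ref{thm:char} concerns sum aggregation and the edge update implemented in \cite{kbp}. The depth lower bounds do not cover models with global vertices or intermediate pooling.

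\section{Conclusion}

Scale refinement describes what a ScaleGMN can approximate at each depth. The forward and backward passes can be simulated without an expressivity assumption, and the worst-case depth of backpropagation to layer $\ell$ is $2L-\ell-2$. Two more rounds give every continuous equivariant vertex map on irreducible connected networks, and on generic networks $L$ rounds suffice. It remains open how large the states must be to realise this saving in depth.

\appendix
\section{Appendix: Deferred Proofs}\label{app:proofs}

\subsection{Building blocks}

Call a scheme \textit{continuous} if it satisfies three conditions: $\be_{ij}^t=a_{ij}$ for all $t$; its messages are $\MSG^t(\bh_i,a_{ij}\bh_j)$; and its vertex initialisation, message and vertex update maps are continuous everywhere. On an admissible set, the states of such a scheme are continuous in $\theta$. Finitely many continuous schemes can be run in parallel by concatenating their states.

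\begin{lemma}\label{lem:compile}
On an admissible set, the states of a continuous scheme are uniform limits of the states of ScaleGMNs with the same depth and state dimensions.
\end{lemma}

\begin{proof}
We first approximate a continuous equivariant map $g:\R^n\to\R^m$ on a ball. Two $\mathsf{ScaleEq}$ layers express
\[
\bx\mapsto\sum_{k=1}^n x_k\,\rho_k(\tilde\bx),\qquad \rho_k(\tilde\bx)\in\R^m.
\]
The first layer repeats each $x_k$ $m$ times and multiplies by $(\rho_k)_k$. The second adds the $n$ groups and has $\rho\equiv1$.

For $D=\Rp$, the continuous functions $\rho_k(\bu)=u_kg(\bu)$ on the unit sphere give $\|\bx\|\,g(\bx/\|\bx\|)=g(\bx)$. Replacing them by MLPs with error $\varepsilon$ causes an error of at most $\varepsilon\|\bx\|_1$.

For signs, take the factors $x_kg(\bx)/(\|\bx\|^2+\varepsilon)$. They are even and continuous, hence uniform limits on the ball of maps $\MLP(\bx)+\MLP(-\bx)$. They give $g(\bx)\|\bx\|^2/(\|\bx\|^2+\varepsilon)$, which converges uniformly to $g$ on the ball because $g(0)=0$.

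The matrices used here do not depend on $g$. One block therefore handles finitely many type-dependent maps, since $\rho$ receives the types.

Now keep the edge states equal to $a_{ij}$, and let $\bG_V^t$ be the identity and $\bG_E^t$ a column of ones. All arguments that occur in the scheme on $\cK$ lie in a ball. Approximate each of its maps on a larger ball, by a block or, at terminals, by an MLP. The original maps are uniformly continuous there, so the states converge uniformly, by induction on the round.
\end{proof}

\subsection{Characterisation of expressive power}

\begin{lemma}\label{lem:upper}
For every scheme there are functions $H^t,E^t$ such that, on all networks,
\[
\bh_i^t=r_i^tH^t(c_i^t),\qquad \be_{ij}^t=\nu(a_{ij})\,E^t(\hat a_{ij},c_i^t,c_j^t).
\]
\end{lemma}

\begin{proof}
For $t=0$, use $b_i=\nu(b_i)\hat b_i$, $a_{ij}=\nu(a_{ij})\hat a_{ij}$ and equivariance. At terminals, $c_i^0$ contains all the arguments of $\INIT_V$.

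Assume the claim for round $t-1$ and drop that superscript. The invariant $\tilde\bh_i$ is a function of $c_i$, so equivariance of $\UPD_E^t$ in its first argument gives the claim for edges. The second argument of the message from $j$ to $i$ has the form
\[
\nu(a_{ij})\,r_j\,Y(\hat a_{ij},c_i,c_j),
\]
and it vanishes for $j\notin J_i$.

\textit{Awake neurons.} For $j\in J_i$ put $w=a_{ij}r_j/r_i$. Then $\nu(w)=\nu(a_{ij})r_j/r_i$ and $\hat w=\hat a_{ij}$, so the message equals
\[
r_i\,\MSG^t\big(H(c_i),\ \nu(w)Y(\hat w,c_i,c_j)\big).
\]
For $j\notin J_i$ it equals $r_i\MSG^t(H(c_i),0)$, which depends on $j$ only through its type. The multiset of these types is determined by $c_i^t$, since the layer sizes are fixed. By \eqref{eq:awake}, $\bmm_i^t/r_i$ is thus a function of $c_i^t$, and so is $\bh_i^t/r_i=\UPD_V^t(H(c_i),\bmm_i^t/r_i)$. At terminals $r_i=1$, and no equivariance is needed.

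\textit{Silent neurons.} Here $i$ is hidden and $\bh_i=0$. Equivariance gives
\[
\bmm_i^t=\sum_{j\in J_i}\nu(a_{ij})\,r_j\,\MSG^t\big(0,Y(\hat a_{ij},c_i,c_j)\big)=\Lambda_{c_i}\bS_i,
\]
where $\Lambda_{c_i}$ is a linear map depending only on $c_i$. Hence $\bh_i^t=r_i^t\,\UPD_V^t(0,\Lambda_{c_i}\hat\bS_i)$, including when $\bS_i=0$.
\end{proof}

\begin{lemma}\label{lem:interp}
For every finite set of networks and every function $\Phi$, some continuous scheme satisfies $\bh_i^T=r_i^T\Phi(c_i^T)$ on that set.
\end{lemma}

\begin{proof}
We use the following extension fact. Let $g$ be defined on a finite set $P\subset\R^n$, with $g(q\bx)=qg(\bx)$ whenever $q\in D$ and $\bx,q\bx\in P$. Then $g$ has a continuous equivariant extension to $\R^n$. For $D=\Rp$, interpolate the values $g(\bx)/\|\bx\|$ at the points $\bx/\|\bx\|$ of the sphere, for $\bx\ne0$, and extend homogeneously. For signs, extend $g$ oddly to $P\cup-P$, interpolate continuously, and take the odd part. It therefore suffices to give equivariant rules on the finitely many arguments that occur.

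We maintain $\bh_i^t=r_i^t\one_{c_i^t}$, with coordinates indexed by the colours that occur. At round $0$ this is an equivariant function of $b_i$ at hidden neurons, and a function of $(b_i,\xi_i)$ at terminals. At a later round, the arguments of a message are $(\alpha\one_{c},\beta\one_{c'})$, with $\alpha=r_i$, $\beta=a_{ij}r_j$, $c=c_i$ and $c'=c_j$. Use the rule
\[
(\alpha\one_{c},\beta\one_{c'})\mapsto
\begin{cases}
0,&\beta=0,\\
\alpha\,\one_{(c',\beta/\alpha)},&\alpha\ne0,\ \beta\ne0,\\
\nu(\beta)\,\one_{(c',\hat\beta)},&\alpha=0,\ \beta\ne0.
\end{cases}
\]
It is well defined and equivariant. At an awake neuron, $\bmm_i^t$ is $r_i$ times the histogram of the multiset in \eqref{eq:awake}. At a silent neuron, $\bmm_i^t=\bS_i$, and $c_i$ is known from the type. In both cases $(\bh_i^{t-1},\bmm_i^t)$ determines $(r_i^t,c_i^t)$. Multiplying that pair of vectors by $q\in D$ multiplies the resulting frame by $q$ and preserves the resulting colour. So the update to $r_i^t\one_{c_i^t}$ is an equivariant rule. Finally, compose the last map with the linear map $\one_c\mapsto\Phi(c)$.
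\end{proof}

Let $\cH_T$ be the set of scalar functions $h(\theta,i)$ that are final states of continuous schemes of depth $T$. For $D=\Rp$, it contains the function $\omega^T$ defined by
\[
\omega_i^0=r_i^0,\qquad \omega_i^t=\omega_i^{t-1}+\sum_{j\in\cN(i)}|a_{ij}\omega_j^{t-1}|.
\]
The sum in \eqref{eq:silent} has no cancellation in this case, so $\omega_i^t>0$ exactly when $i$ is awake at round $t$. For $h\in\cH_T$ and hidden $i$, define the \textit{invariant feature}
\[
f_h(\theta,i)=\begin{cases}h(\theta,i)^2,&D=\{\pm1\},\\ \big(h(\theta,i)/\omega_i^T\big)^2,&D=\Rp,\end{cases}
\]
with value $0$ at silent neurons.

\begin{lemma}\label{lem:features}
Under the hypotheses of Theorem~\ref{thm:char}(b), each $f_h$ is continuous on $\cK$. Any finitely many of them are uniformly approximated by $\MLP(\tilde\bh_i^T)$ for suitable ScaleGMNs of depth $T$. Other continuous schemes may be run in parallel.
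\end{lemma}

\begin{proof}
Run all the schemes in parallel, including $\omega^T$ if $D=\Rp$, and apply Lemma~\ref{lem:compile}. For signs, the features are continuous even functions of the state, and the claim follows.

For $D=\Rp$, the awake pairs $(\theta,i)$ form a compact, relatively open set. On it, $\omega_i^T$ has a positive lower bound, which gives continuity. At silent pairs, the approximating ScaleGMN has state exactly $0$ by Lemma~\ref{lem:upper}. Hence, for close enough approximations, all exact and approximate normalised states lie in one compact set. It consists of $0$ and the unit vectors whose $\omega$-coordinate is at least some positive constant. The approximate normalised states converge uniformly to the exact ones. On this compact set the features are continuous functions of the normalised state, so an MLP approximates them.
\end{proof}

We use the Stone--Weierstrass theorem in the following form. Let $\mathcal G$ be a family of continuous real functions on a compact metric space. If a continuous function takes equal values at any two points that $\mathcal G$ does not separate, then it is a uniform limit of polynomials in members of $\mathcal G$.

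\begin{proof}[Proof of Theorem~\ref{thm:char}]
By Lemma~\ref{lem:upper}, the vertex states and the readout of a ScaleGMN of depth $T$ are $T$-determined. This property passes to pointwise limits, which proves necessity. For sufficiency we may treat each output coordinate separately.

(a) Let $X=\cK\times\cV_\ell$ and $\varepsilon>0$. Call $h\in\cH_T$ \textit{good} on a set if $|h-F|<\varepsilon$ there, and let $U_h\subset X$ be the open set of points where it is good. By Lemma~\ref{lem:interp}, the sets $U_h\times U_h$ cover $X\times X$. Using a Lebesgue number of this cover, partition $X$ into finitely many non-empty pieces so small that, for any two pieces, some $h$ is good on both.

The median of three numbers is continuous, odd and positively homogeneous. So $\cH_T$ is closed under medians: run three schemes in parallel and compose the last map with the median. We show by induction on $k$ that any $k$ pieces admit a common good function. For $k\ge3$, choose three of the pieces. For each of these three, take a function that is good on the other $k-1$ pieces. At every point of the $k$ pieces, at least two of the three functions are good, and hence so is their median. Thus some $h$ is good on $X$, and Lemma~\ref{lem:compile} completes the proof.

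(b) Let $\mathcal G$ consist of the functions $\theta\mapsto h(\theta,i)$ with $i$ a terminal, and $\theta\mapsto\sum_{i\text{ hidden}}f_h(\theta,i)$, for $h\in\cH_T$. Suppose $\theta$ and $\theta'$ have different multisets of colours at round $T$. Silent colours depend only on the layer, so some awake colour $c$ has different multiplicities in the two networks.

Apply Lemma~\ref{lem:interp} to $\{\theta,\theta'\}$ to obtain an $h$ that vanishes at all neurons of colour other than $c$. At neurons of colour $c$, let it equal $\omega_i^T$ if $D=\Rp$ and $c$ is a hidden colour, and $r_i^T$ otherwise. This is allowed because $\omega^T$ is $T$-determined by Lemma~\ref{lem:upper}. The corresponding member of $\mathcal G$ counts the neurons of colour $c$, so it separates $\theta$ from $\theta'$.

By Stone--Weierstrass, $F$ is a uniform limit of polynomials in members of $\mathcal G$. The readout approximates each such polynomial by Lemmas~\ref{lem:compile} and~\ref{lem:features}.
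\end{proof}

\subsection{The forward and the backward pass}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(a)]
Keep $\be_{ij}^t=a_{ij}$, so that messages receive $(\bh_i,a_{ij}\bh_j)$. First let $D=\Rp$. The five coordinates will eventually hold
\[
(z_i,\ x_i,\ s_i,\ s_i^2\eta_i,\ s_i^2\delta_i),
\]
except that the fourth is unused at outputs. Initialise them to $(b_i,0,0,0,0)$ at hidden neurons, $(\xi_i,\xi_i,1,0,0)$ at inputs, and $(b_i,0,1,0,\xi_i)$ at outputs. A neuron $i\in\cV_\ell$ changes its state only in the following steps. Steps that fall in the same round use separate message coordinates and are applied in the listed order.

\textit{Step 1: round $\ell$, for $\ell\ge1$.} Add the forward messages $a_{ij}x_j$ to the first coordinate. Store the activation of the result in the second. By induction on $\ell$, these are $z_i$ and $x_i$.

\textit{Step 2: round $L-\ell$, for hidden $i$.} Set $s_i=\sum_{j\in\cV_{\ell+1}}|a_{ij}s_j|$. By downward induction, $s_i>0$ exactly when a directed path of non-zero weights leads from $i$ to an output. If there is no such path, then $\eta_i=\delta_i=0$.

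\textit{Step 3: round $2L-\ell-2$, for $\ell<L$.} Since $L\ge3$, the value $s_i$ is available before this round. By downward induction, each $j\in\cV_{\ell+1}$ already holds $s_j^2\delta_j$. The message from $j$ therefore has access to
\[
s=s_i,\qquad u=a_{ij}s_j,\qquad v=a_{ij}s_j^2\delta_j.
\]
Let it be $s^2v/u^2$ if $u\ne0$, and $0$ otherwise. If $u\ne0$, then $a_{ij}=1/W_{ji}$ gives $v/u^2=W_{ji}\delta_j$. If $u=0$, then $W_{ji}=0$ or $s_j=0$, so $W_{ji}\delta_j=0$. The messages thus sum to $m=s_i^2\eta_i$. Store $m$ and $\sigma'(z_i)m$ in the last two coordinates, or $m$ twice at an input. The value $z_i$ is available because $\ell\le2L-\ell-2$.

All maps used at hidden neurons are equivariant, since $\sigma$ is equivariant and $\sigma'$ is invariant.

For signs, omit Step 2 and store $\eta_i,\delta_i$ themselves. In Step 3 use the message $a_{ij}\delta_j=W_{ji}\delta_j$ and the same update. All maps at hidden neurons are then odd.
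\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(b)]
Only the maps of Step 3 can be discontinuous. We replace them by continuous maps that respect the same equivariance and agree with them on the arguments arising from $\cK$. All states are bounded on $\cK$, and the hidden pre-activations stay a positive distance from the kinks.

For signs, replace $\sigma'$ by a continuous even function that agrees with it on the compact set of attained values $\pm z_i$.

For $D=\Rp$, the only kink is $0$. Admissibility makes the zero pattern of the weights locally constant. Hence the non-zero values of each $s_i$, and of each $u$, stay away from zero. Also, $u=0$ implies $v=0$. For small $\varepsilon>0$ we may therefore replace the message and the product $\sigma'(z)m$ by
\[
\frac{s^2v}{\max\big(u^2,\ \varepsilon(s^2+v^2)\big)}
\qquad\text{and}\qquad
\sigma'(z)\,\sgn(m)\,\min\big(|m|,\ |z|/\varepsilon\big),
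\]
with value $0$ at the origin. Both maps are continuous and positively homogeneous of degree one.

Lemma~\ref{lem:compile} now applies. For $D=\Rp$, decode the gradients by dividing by $\max(s_i^2,\varepsilon)$. For small $\varepsilon$ this decoder is exact on the true states, and it is continuous.
\end{proof}

For GMNs we use ordinary colour refinement. Let $w_{ij}$ be the weight joining $i$ and $j$, in either direction, and put
\[
\chi_i^0=(\tau(i),b_i,\xi_i),\qquad \chi_i^t=\big(\chi_i^{t-1},\ \ms{(\chi_j^{t-1},w_{ij}):j\in\cN(i)}\big).
\]
In any GMN, $\bh_i^t$ is a function of $\chi_i^t$, and $\be_{ij}^t$ is a function of $(w_{ij},\chi_i^t,\chi_j^t)$. This follows by substituting the same statement for round $t-1$ into the updates, as in \cite{xu,morris}.

\begin{proof}[Proof of Theorem~\ref{thm:sim}(c)]
\textit{Construction.} Choose non-kinks $\alpha,\alpha'$ with $\sigma'(\alpha)\ne0$ and with $y=\sigma(\alpha)$ different from $y'=\sigma(\alpha')$. Since $\sigma$ is non-linear, there are non-kinks $\zeta,\zeta'$ with $\sigma'(\zeta)\ne\sigma'(\zeta')$. After a small perturbation, $2\zeta'-\zeta$ is not a kink either. Put
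\[
\kappa=\frac{\alpha-\alpha'}{y-y'},\qquad \lambda=\frac{\zeta-\zeta'}{y-y'}.
\]
Both networks have widths $(1,4,\dots,4,2,1)$, input probe $\alpha-\alpha'$ and output probe $1$. Layer $1$ has weights $(1,1,0,0)^\top$ and biases $\alpha'$. Layers $2,\dots,L-2$ have weights $\kappa\mathbf I$ and biases $\alpha-\kappa y$. All these layers have pre-activations $(\alpha,\alpha,\alpha',\alpha')$. The output has weights $(1,1)$ and bias $1$. Layer $L-1$ has biases $\zeta-2\lambda y$, and its weights are the only difference between the networks:
\[
\bW_{L-1}=\lambda\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix},\qquad
\bW'_{L-1}=\lambda\begin{pmatrix}1&0&1&0\\0&1&0&1\end{pmatrix}.
\]
Its pre-activations are $(\zeta,2\zeta'-\zeta)$ and $(\zeta',\zeta')$, respectively. By \eqref{eq:passes}, the gradient at the first neuron of layer $\ell$ is $C_\ell\sigma'(\zeta)$ in the first network and $C_\ell\sigma'(\zeta')$ in the second, where
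\[
C_{L-1}=1,\qquad C_\ell=\lambda\kappa^{L-2-\ell}\sigma'(\alpha)^{L-1-\ell}\quad(1\le\ell\le L-2),\qquad C_0=2C_1.
\]
These constants are non-zero, so the gradients differ.

In both networks, add $\varepsilon$ to every entry of $\bW_1,\dots,\bW_{L-1}$ and to every hidden bias. For small $\varepsilon>0$, all weights and biases are non-zero. The gradients still differ, because no hidden pre-activation was at a kink.

\textit{Indistinguishability.} Suppose for a moment that $\bW_1$ is replaced by zero. Then all neurons of a layer, in both networks, have the same bias and the same multisets of incoming and of outgoing weights. By induction, $\chi^t$ depends only on $t$ and the layer. For $t\le L-2$, the colours $\chi^t$ in layer $L-1$ do not involve $\bW_1$. So, with the actual $\bW_1$,
\begin{equation}\label{eq:top}
\text{for each $t\le L-2$, all neurons of layer $L-1$ in both networks share one colour $\chi^t$.}
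\end{equation}
We prove by induction on $t$ that each neuron of a layer $\ell\le L-1$ has the same colour in the two networks whenever $t\le2L-\ell-3$. This is clear for $t=0$, and for $\ell=L-1$ it is \eqref{eq:top}. Let $\ell\le L-2$ and $t\ge1$. Since $t-1\le2L-(\ell+1)-3$, the induction hypothesis applies to the neuron and to all its neighbours. If $\ell\le L-3$, its incident weights are identical in the two networks, and the claim follows. If $\ell=L-2$, its incoming weights are identical. Its outgoing weights form the multiset $\ms{\lambda+\varepsilon,\varepsilon}$ in both networks, and by \eqref{eq:top} their endpoints share a colour at round $t-1\le L-2$. The claim follows again.
\end{proof}

\subsection{Universality}

In the networks considered here every neuron eventually wakes. Let $r_i$ be its permanent frame, and let $\bar W_{ij}=W_{ij}r_j/r_i$ and $\bar b_i=b_i/r_i$ be the \textit{normalised} parameters. At a hidden neuron $\bar b_i=\hat b_i$, so $\bar b_i$ is always determined by $c_i^0$.

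A \textit{naming} of a class of networks assigns to each neuron $i$ one of its awake colours $n_i$, subject to two conditions. Within each network the names are distinct. Across the class, $\bar W_{ij}$ is a function of $(n_i,n_j)$.

\begin{lemma}\label{lem:names}
If two networks in the class have the same set of names, they are related by the symmetry $(\pi,q)$ in which $\pi$ preserves names and $q_i=r'_{\pi i}/r_i$. Consequently:
\begin{enumerate}
\item[(i)] if the multiset of colours at round $T$ determines the set of names, every invariant functional is $T$-determined;
\item[(ii)] if each $i\in\cV_\ell$ is awake at round $T$, and $c_i^T$ determines both $n_i$ and the set of names, every equivariant vertex map on $\cV_\ell$ is $T$-determined.
\end{enumerate}
\end{lemma}

\begin{proof}
Names contain types, so $\pi$ preserves layers and fixes terminals. It also preserves probes and normalised parameters. Undoing the normalisation gives $W'_{\pi i,\pi j}=q_iW_{ij}/q_j$ and $b'_{\pi i}=q_ib_i$. This proves the first assertion and (i). For (ii), equal colours at $(\theta,i)$ and $(\theta',i')$ give such a symmetry with $\pi i=i'$. Equivariance then yields $F(\theta',i')/r'_{i'}=F(\theta,i)/r_i$.
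\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
\textit{Naming irreducible networks.} We show, in either variant, that $n_i=c_i^\ell$ for $i\in\cV_\ell$ is a naming. Terminals are awake and have distinct types. Suppose that layer $\ell-1$ is awake with distinct colours at round $\ell-1$, and let $i\in\cV_\ell$.

If $i$ is awake at round $\ell-1$, then by \eqref{eq:awake} its name lists $(n_j,\bar W_{ij})$ for all $j\in\cV_{\ell-1}$ with $W_{ij}\ne0$. If $i$ is silent, then $b_i=0$, and irreducibility gives some $W_{ij}\ne0$. Each such $j$ is the only contributor to the coordinate $(n_j,\hat W_{ij})$ of $\bS_i$, so $i$ wakes at round $\ell$. That coordinate of $\hat\bS_i$ equals $\nu(W_{ij})r_j/r_i$, and multiplying it by $\hat W_{ij}$ gives $\bar W_{ij}$.

In both cases $(n_i,n_j)$ determines $\bar W_{ij}$, which is zero when $n_j$ is not listed. If two hidden neurons $i,i'$ had the same name, their rows $(W_{i,:},b_i)$ and $(W_{i',:},b_{i'})$ would differ by the factor $r_i/r_{i'}\in D$. Irreducibility excludes this, which completes the induction.

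\textit{Functionals and vertex maps in (a).} At round $L$ all neurons are awake and their colours determine their names. Lemma~\ref{lem:names}(i) and Theorem~\ref{thm:char}(b) give the claim for functionals, since every compact set is admissible for the forward variant.

Now assume connectedness. A name determines the names of all predecessors joined to the neuron by non-zero weights. So the names of the outputs determine all names. For $k<L$, layers $k$ and $k+1$ are awake at round $2L-k-1$. Hence, for $i\in\cV_k$, the colour $c_i^{2L-k}$ lists $c_j^{2L-k-1}$ for every $j\in\cV_{k+1}$ with $W_{ji}\ne0$. Following directed paths, we see that for $i\in\cV_\ell$ the colour $c_i^{2L-\ell}$ determines the names $c_o^L$ of all outputs $o$. It also determines $n_i$. Lemma~\ref{lem:names}(ii) and Theorem~\ref{thm:char}(a) now apply. They also apply to the output layer at depth $L+2$, because each output has a non-zero weight from layer $L-1$.

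\textit{Naming generic networks.} Here all neurons are awake at round $0$, and $\cK$ is admissible. Put $n_i=c_i^1$ at hidden neurons and $n_i=c_i^0$ at terminals. If $j$ follows $i$, the number $a_{ij}r_j/r_i$ equals $\bar W_{ji}$ for signs and $1/\bar W_{ji}$ for positive scalings. So the name of a hidden neuron lists its incoming and outgoing normalised weights, each labelled by the initial colour of the other endpoint.

Different neurons of a hidden layer have disjoint, non-empty sets of incoming values, so their names differ. If one end of an edge is a terminal, the normalised weight is read from the name of the other end. If both ends are hidden, $\bar W_{ij}$ is the unique number that is both an incoming value of $i$ and an outgoing value of $j$. This is therefore a naming.

\textit{Functionals and vertex maps in (b).} The colours of round $1$ determine all names, which proves the claim for functionals. Let $T=\max(\ell,L-\ell,3)$ and $i\in\cV_\ell$. Since no weight vanishes, $c_i^T$ determines the set of colours $c_j^1$ of all neurons $j$ within distance $T-1$ of $i$. A hidden layer $k\ne\ell$ is at distance $|k-\ell|\le T-1$, and the other neurons of layer $\ell$ are at distance $2\le T-1$. So $c_i^T$ determines all hidden names, and these contain the terminal names. Lemma~\ref{lem:names}(ii) and Theorem~\ref{thm:char}(a) apply.

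\textit{Operators.} Let $T=2L$ in (a) and $T=\max(L,4)$ in (b). No weight vanishes, so $\cK$ is admissible and its networks are connected. The biases of $F(\theta)$ are equivariant vertex maps. By the above and the proof of Theorem~\ref{thm:char}(a), continuous schemes of depth $T$ approximate them.

For the weights, fix the types of the two ends of an edge. On edges of these types, consider the continuous function
\[
G(\theta,i,j)=F(\theta)_{ij}/W_{ij}.
\]
It is invariant under symmetries. At least one end is hidden, and the colour of a hidden neuron at round $T-1$ determines its own name and the set of all names. By Lemma~\ref{lem:names}, two triples whose hidden ends have the same colours at round $T-1$ are related by a symmetry, so $G$ agrees on them.

Any other two triples are separated by a feature $f_h$ at a hidden end, with $h\in\cH_{T-1}$ chosen to indicate a colour as in the proof of Theorem~\ref{thm:char}(b). By Stone--Weierstrass, $G$ is a uniform limit of polynomials in such features. Run the schemes for these features in parallel with those for the biases. By Lemma~\ref{lem:features}, an MLP $\rho$ of $\tilde\bh_i^{T-1}$, $\tilde\bh_j^{T-1}$ and the types approximates $G$. The last edge update $\be_{ij}^T=a_{ij}\,\rho$ then approximates $F(\theta)_{ij}$ uniformly. It does not affect any vertex state.

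\textit{Lower bounds.} Take widths $(2,\dots,2,1)$, weights $\bW_k=\mathbf I$ for $k<L$ and $\bW_L=(1,1)$, and hidden biases $1$. This network is irreducible and connected. Its non-zero weights form two chains that meet only at the output. Colours propagate only along non-zero weights, and layer $\ell$ of the first chain is at distance $2L-\ell$ from the second input. Let $\cK$ consist of two copies of this network that differ only in the probe $\xi_*$ of that input. The equivariant vertex map $r_i^0\xi_*$ is not $T$-determined on $\cK$ for $T<2L-\ell$.

On generic networks, $N(\theta)=\|\bar\bW_1\|_F^2+\|\bar\bW_L\|_F^2$ is continuous and invariant. Doubling $\bW_1$ or $\bW_L$ preserves genericity and changes $N$. At depth $0$ the readout sees no weights, so it cannot approximate $N$. A state in layer $\ell$ is independent of $\bW_1$ before round $\ell$, and of $\bW_L$ before round $L-\ell$. So the vertex map $r_i^0N(\theta)$ needs depth $\max(\ell,L-\ell)$. For the same reason, the operator that replaces each output bias by $N(\theta)$ needs depth $L$.
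\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
The network is almost surely generic. By Lusin's theorem, $F$ is continuous on a compact set of generic networks that has probability at least $1-\varepsilon$. Apply Theorem~\ref{thm:univ}(b), noting that $\max(\ell,L-\ell,3)\le L$.
\end{proof}

\subsection{Comparison with unconstrained message passing}

\begin{proof}[Proof of Proposition~\ref{prop:gmn}]
(a) and (b). The set $\cK$ is admissible. All neurons are awake at round $t_0$, where $t_0=0$ in (a) and $t_0=\lfloor L/2\rfloor$ in (b). Indeed, for $D=\Rp$ there is no cancellation in \eqref{eq:silent}, so layer $\ell$ wakes by round $\min(\ell,L-\ell)$.

Let $\bar\theta$ be the normalised network, which is the image of $\theta$ under the multipliers $1/r_i$. After round $t_0$, rule \eqref{eq:awake} records every neighbour's colour together with the normalised weight of the edge, or its reciprocal. By induction on $t$, the colour $c_i^{t_0+t}$ in $\theta$ determines $\chi_i^t$ in $\bar\theta$.

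A vertex map that is a pointwise limit of GMNs of depth $T$ is a function of $\chi_i^T$. Hence $F(\theta,i)=r_iF(\bar\theta,i)$ is $(t_0+T)$-determined. Likewise, a functional $F(\theta)=F(\bar\theta)$ is a function of the multiset of colours $\chi_i^T$ in $\bar\theta$, so it is $(t_0+T)$-determined. Apply Theorem~\ref{thm:char}.

(c) The sum of the squared weights is invariant under permutations and signs, and a GMN computes it in one round. Take widths $(1,2,1,2,1)$, zero probes, and weights
\[
\bW_1=(1,1)^\top,\qquad \bW_2=(\lambda,-\lambda),\qquad \bW_3=(1,-1)^\top,\qquad \bW_4=(1,1),\qquad\lambda\in\{1,2\}.
\]
Let the biases be $1$ in layers $1$, $3$ and $4$, and $0$ in layer $2$.

We claim that at every round the middle neuron is silent, the two neurons of layer $1$ have equal colours, and so do the two neurons of layer $3$. This holds at round $0$. If it holds at some round, the contributions of each pair to \eqref{eq:silent} cancel, because their frames are all $1$ and their weights are opposite. So the middle neuron stays silent. It belongs to no set $J_i$, so the two members of each pair receive the same data and keep equal colours.

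Consequently $\lambda$ never enters a colour. By Lemma~\ref{lem:upper}, every ScaleGMN has the same readout on the two networks, although their sums of squared weights differ.
\end{proof}

\end{document}
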